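# Supervised Distributed Computing for Arbitrary Tasks: Constant Overhead without Verifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In supervised distributed computing, a reliable supervisor that does not handle the data schedules a task graph on workers of which a $\beta$-fraction is adversarial. The known solutions with constant overhead assume that every task comes with a cheap test of its output. We remove this assumption. Consider any graph of $n$ tasks with span $D$, where each task is a deterministic word-RAM program with $O(\log T)$-bit words and time and space at most $T$, and messages are padded to at least polylogarithmic length. For every constant $\beta<1/2$, we execute the graph correctly, with high probability, using $O(nT)$ total computation and communication. The source and the target do linear work, and the supervisor does polylogarithmic work per task and edge. No cryptography is used, and the adversary may be omniscient and computationally unbounded. The protocol takes $O(D\log^* n)$ rounds, and $O(D)$ rounds if the indegree is bounded and $D\ge\log n$. A round comprises $O(T)$ steps and $O(\log T)$ short exchanges with the supervisor. Against such an adversary, the threshold $1/2$ is optimal unless $\mathrm{PSPACE}=\mathrm{EXP}$. Given a linear-time collision-resistant hash function, we obtain the same work bounds for every constant $\beta<1$, in $O(D\log\log n)$ rounds.

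## 1 Introduction

A server that hands a large computation to volunteers cannot trust their results. It may give every task to a logarithmic number of volunteers and take a vote, which multiplies the work by that number. It may also check the results itself, but then all data has to pass through it.

Augustine, Scheideler and Werthmann [ASW25] proposed a way around both costs. Their *supervisor* only assigns tasks and introduces workers to each other, and each worker checks the data it receives from its predecessors. They achieved constant overhead for a small fraction of adversarial workers. Augustine, Hillebrandt, Kumar, Scheideler and Werthmann [AHK+26] later handled any constant fraction below 1.

Both general results assume that a worker can cheaply recognize the correct output of a task. This is a strong assumption, because the output must be correct for the original instance, which the worker has never seen. In [ASW25], suitable tests are designed by hand for sorting and matrix multiplication, using signatures and hash functions, and it is left open how far the approach reaches. This leads to our first question:

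*Can every task graph be supervised with constant overhead, even if its tasks come with no verification mechanism?*

We show that it can. Since the tests are also the place where cryptography enters the model, a second question follows:

*How many adversarial workers can be tolerated without cryptography, and how many with it?*

The answers are any constant fraction below $1/2$, and any constant fraction below 1. The first answer is tight unless $\mathrm{PSPACE}=\mathrm{EXP}$.

### 1.1 Supervised distributed computing framework

There are three reliable parties. The *source* stores the instance $I$, the *target* must obtain the solution $S$, and the *supervisor* knows the directed acyclic task graph $G=(V,E)$. Let $n=|V|$, let $D$ be the largest number of tasks on a path, and let $d\ge1$ bound the indegree.

**Tasks.** As in [ASW25], the tasks have a common cost bound. Each is a deterministic word-RAM program with $O(\log T)$-bit words that uses at most $T$ steps and $T$ memory cells. The usual arithmetic, bitwise and shift instructions are available. We write $\lambda=\log(nT)$.

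A task receives a message along each incoming edge, and possibly one from the source. It produces a message for each outgoing edge, and possibly one for the target. The lengths are fixed in advance. Every message is padded to at least $\lambda^{c_0}$ words, for a sufficiently large constant $c_0$, and the padded messages of one task have total length at most $T$. The total padded lengths at the source and the target are $|I|$ and $|S|$. The program text of a task has at most $\lambda^{c_0}$ words and is part of $G$. Longer programs can be supplied by the source and interpreted.

**Work.** All parties are word RAMs with $\Theta(\lambda)$-bit words. If $T\ge n^{\Omega(1)}$, this is the machine on which the tasks are defined, up to constant factors. Work counts both computation and communication: sending or receiving a word is one step. A party spends steps only on words that it asks for from a specified sender, and a missing word counts as 0. Words between workers are buffered, and waiting until a given time is a single step.

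**Adversary.** The supervisor obtains workers from a sampler. Whatever happened before, a call returns an unoccupied worker that is adversarial with probability at most $\beta$, a constant known to the supervisor. Honest workers stay honest and available for as long as they are needed.

One adversary controls all adversarial workers. It sees the entire past and present, including all coins tossed so far, and it may choose each of its words at the moment the recipient asks for it. It cannot predict coins or tamper with messages between other parties. Except in Section 5.2, its computing power is unbounded.

**Time.** As in [ASW25], the reliable parties can serve all running tasks concurrently. A *round* is long enough for $O(T)$ steps of each worker and for $O(\log T)$ consecutive exchanges of short messages with the supervisor. The rounds of [ASW25] contain only $O(1)$ exchanges. Under that convention our round bounds grow by a factor $O(\log T)$, and our work bounds do not change.

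The following are the goals set for the framework in [ASW25, Section 1.1]. We call them the *ideal work bounds*:

- The honest workers perform $O(nT)$ work in total.
- The supervisor performs $(|V|+|E|)\,\lambda^{O(1)}$ work.
- The source performs $O(|I|)$ work, including preprocessing.
- The target performs $O(|S|)$ work.

"W.h.p." means with probability at least $1-n^{-c}$ for any chosen constant $c$ and all sufficiently large $n$. Hidden constants may depend on $c$ and $\beta$. Logarithms are binary, and $\log^*$ is taken to be at least 1.

### 1.2 Use cases

Our results apply to programs for which no certifying algorithm is known, such as simulations and iterative numerical methods in fixed precision. Their authors only have to divide them into tasks.

The results also allow the fastest available algorithm to be used unchanged. For example, take Strassen's algorithm for $m\times m$ matrices modulo an $O(\log m)$-bit integer, and stop the recursion at blocks of side length about $\sqrt m$. The block operations form a task graph with bounded degree, $D=\Theta(\log m)$ and $nT=O(m^{\log 7})$. Theorem 1 executes it with $O(m^{\log 7})$ work in $O(\log m)$ rounds for every constant $\beta<1/2$, without hash functions. The solution in [ASW25] uses cubic work and $\beta\le1/200$.

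### 1.3 Related work

Given verifiers, the scheduler of [ASW25] takes $O(D+\log n)$ rounds if $\beta$ is somewhat below the inverse square of the degree. The scheduler of [AHK+26] tolerates any constant $\beta<1$, again given verifiers. It executes each task only $1+o(1)$ times in expectation, but it passes full outputs among $\Theta(\log n)$ workers per task. It takes $O(D\log d\log\log n+\log n)$ rounds, where $d$ also bounds the outdegree. Without verifiers, master-worker solutions based on voting pay a logarithmic factor [KRS15].

General computations can be protected with polylogarithmic overhead against faulty gates [Spi96b] and in secure multiparty computation [DIK10]. These models are more demanding in other respects, since they have no reliable supervisor or require privacy. Codes have also been used against Byzantine machines for computations with algebraic structure [BK16, LSY+19]. We are not aware of an earlier result that runs arbitrary task graphs on adversarial workers with constant overhead.

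Our verification builds on proof systems with fast provers. Linear-time provers are known for arithmetic circuits [BCG+17, GLS+23], and for Boolean circuits with constant error [RR22]. For RAM programs, the closest works are Arya [BCG+18], Jolt [AST24] and the protocol of Franzese et al. [FKL+21], whose verifier also takes linear time. From this area we take memory checking [BEG+91], lookup tables, logarithmic derivatives [Hab22] and the linear-time sumcheck prover [LFKN92, Tha13]. We claim no novelty for these tools.

Checking coded data through random linear combinations goes back at least to [HGR07, AHIV17]. Proofs about data shared among several verifiers were studied in [BBC+19], and [EA25] observes that an encoding made for data availability can serve as a polynomial commitment. Our code is a variant of the expander constructions in [SS96, Spi96a, LMSS01]. We also adapt the agreement protocol of [FH06], the refereed delegation of [CRR13, KPST19], and the rapidly growing retries of parallel hashing [MV91]. Our lower bound uses the fact that games of perfect information can be solved in polynomial space [Pap85, FK97].

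### 1.4 Our contributions

For all task graphs of Section 1.1, and without any verification mechanism, we prove the following.

- For every constant $\beta<1/2$, the ideal work bounds can be met unconditionally, w.h.p., in $O(D\log^*(d+(\log n)/D))$ rounds (Theorem 1). For bounded indegree and $D\ge\log n$, this is $O(D)$.
- For $\beta\ge1/2$ and an unbounded adversary, the bounds for the reliable parties cannot be met unless $\mathrm{PSPACE}=\mathrm{EXP}$. This holds however much work and time the workers are given (Theorem 2).
- With a linear-time collision-resistant hash function, the ideal work bounds can be met for every constant $\beta<1$, w.h.p., in $O(D\log\log n)$ rounds (Theorem 3).

The main idea is to let a quorum divide the data instead of replicating it. The worker that executes a task spreads its outputs and its execution trace, in coded form, over a polylogarithmic number of workers. Together they do $O(T)$ work. They keep the outputs available for the successors, and they answer the few linear queries that the supervisor needs in order to check the execution. An accepted result is final, so there are no rollbacks.

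An adversarial majority raises a further difficulty. Workers can falsely claim that they did not receive their data, and the supervisor cannot tell who is lying. We let a committee serve many tasks and give each member a quota of complaints. Honest members stay within the quota, while the others can block only a small fraction of the work.

Two limitations should be kept in mind. First, our traffic is bounded by $O(nT)$, as the ideal work bounds require, but it can exceed the total length of the messages in $G$. Second, the constants are large. Where cheap verifiers exist, [ASW25] and [AHK+26] have better constants.

Sections 2 and 3 describe the storage and the checking of a task. Section 4 treats an honest majority, and Section 5 an adversarial one.

## 2 Storing Data in Committees

Let $b=\lceil C\log n\rceil$ for a sufficiently large constant $C$, and let $k$ be the least power of two with $k\ge b^2$. We compute in $\mathbb F=\mathbb F_p$, where $p=\Theta((nT)^{C'})$ is a prime announced by the supervisor at the start. An element of $\mathbb F$ occupies $O(1)$ words.

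We call an event *unlikely* if its probability, given the past, is at most $(nT)^{O(1)}/p$, with an exponent independent of $C'$. Our protocols perform polynomially many operations, so for large $C'$ no unlikely event occurs, w.h.p. All lemmas are stated under this assumption.

For $x\in\mathbb F^L$ with $L=2^\ell$, identify indices with bit strings. The *multilinear extension* of $x$ is

$$\tilde x(z)=\sum_{i\in\{0,1\}^\ell}\mathrm{eq}(z,i)\,x_i,\qquad \mathrm{eq}(z,i)=\prod_{j=1}^{\ell}\bigl(z_ji_j+(1-z_j)(1-i_j)\bigr).$$

It can be evaluated in $O(L)$ steps by fixing one variable at a time. If $x\neq x'$, then $\tilde x(z)=\tilde x'(z)$ at a random point $z$ with probability at most $\ell/p$.

### 2.1 A linear-time code

We use the expanders of [CRVW02]. There are constants $\Delta$ and $\delta>0$ such that, for every large power of two $k$, one can construct in $k^{O(1)}$ steps a bipartite graph with the following properties. It has $k$ left nodes of degree at most $\Delta$ and $k/2$ right nodes. Every nonempty set $U$ of at most $\delta k$ left nodes has more than $\frac34\Delta|U|$ neighbors.

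Counting edges shows that more than $\Delta|U|/2$ of these neighbors are *unique*, meaning adjacent to exactly one node of $U$. We may assume that $\delta\le 1/2$ is a power of $1/2$, and we set $\varepsilon=\delta/4$.

A message $x=x^0$ consists of $k^2$ *rows*, which are elements of an abelian group. For $i=0,\dots,\log k-1$, cut $x^i$ into $k$ equal pieces, one for each left node. Let $x^{i+1}$ list, for each right node, the sum of the pieces of its neighbors. Thus $x^{i+1}$ is half as long as $x^i$.

*Share* $j$ of $x$ consists of the $j$-th pieces of $x^0,\dots,x^{\log k-1}$ together with all of $x^{\log k}$. It has fewer than $3k$ rows. The $k$ shares form the *encoding* of $x$, which is computed with $O(k^2)$ row operations.

**Lemma 1.**

*(a) From any $(1-4\varepsilon)k$ correct shares, $x$ can be recovered with $O(k^2)$ row operations and $k^{O(1)}$ further steps. In particular, two encodings differ in more than $4\varepsilon k$ shares.*

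*(b) There is a deterministic decoder that, given any list of $k$ shares, finds the message whose encoding differs from the list in at most $2\varepsilon k$ positions, together with these positions, or reports that there is none. It uses $k^{O(1)}$ additions, subtractions and equality tests of rows, and accesses the rows in no other way.*

*Proof.* (a) Every share contains $x^{\log k}$. Suppose that $x^{i+1}$ is known. The missing pieces of $x^i$ have a unique neighbor, and subtracting the known pieces from its sum gives one missing piece. We repeat this until none is missing. Each right node is used at most once, so the cost is linear in the length of $x^i$.

(b) Suppose that such a message exists. We obtain $x^{\log k}$ by majority. Given $x^{i+1}$, start with the listed pieces of $x^i$, and call a right node *violated* if its sum is wrong. A *move* changes one piece so as to satisfy one of its violated neighbors. We make moves that reduce the number of violated nodes for as long as there are any.

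Let $U$ be the set of wrong pieces. If $0<|U|\le\delta k$, some piece in $U$ has more than $\Delta/2$ unique neighbors. These are all violated, so correcting the piece is a reducing move.

Initially, at most $\Delta\delta k/2$ nodes are violated. A move changes $|U|$ by at most one, and $|U|=\delta k$ would imply more than $\Delta\delta k/2$ violated nodes. Hence $|U|$ stays below $\delta k$, and the process ends with $U=\emptyset$.

On any input there are at most $k/2$ moves for each $i$. At the end, the decoder encodes its result and compares it with the list. ∎

A vector $x\in\mathbb F^L$, with $L\ge\lambda^{c_0}$ a power of two, is encoded by cutting it into $k^2$ rows. Write a point as $z=(z',z'')$, where $z'$ has $2\log k$ coordinates. To *fold* a message or a share at $z''$ is to replace each row $y$ by the field element $\tilde y(z'')$. Folding is linear, so it commutes with encoding. Moreover, $\tilde x(z)$ is the value at $z'$ of the multilinear extension of the folded message.

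### 2.2 Deposits

A *committee* has $k$ *seats*, and each seat consists of a constant number $r$ of workers. A *dealer* hands share $j$ of a vector of length $L$ to seat $j$. Sections 4 and 5.2 implement seats with the following properties.

- **(C1)** When the hand-over ends, each seat is either *sound* or *faulty* for this vector, and at most $\varepsilon k$ seats are faulty. A sound seat holds a definite share. If the dealer is honest, it is the share that the dealer sent.
- **(C2)** On request, a sound seat gives the supervisor the fold of its share at any point, and it gives its share to any honest worker or to the target.
- **(C3)** A hand-over or request costs each honest member $O(L/k)$ steps. It costs the dealer or reader $O(L)$ steps and the supervisor $\lambda^{O(1)}$ steps.

To *deposit* a vector, the dealer encodes it and hands over the shares. The supervisor then draws a random point, collects the $k$ folds and runs the decoder. It accepts if the decoded encoding differs from the answers in at most $\varepsilon k$ seats.

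**Lemma 2.** *Every accepted deposit has a unique value $x$ such that at least $(1-2\varepsilon)k$ sound seats hold their shares of $x$. The deposit of an honest dealer is accepted, and its value is the dealer's vector. Afterwards, the supervisor can learn $\tilde x(z)$ for any $z$, and an honest worker or the target can read $x$. All operations have the costs in (C3).*

*Proof.* Let $y$ list the shares of the sound seats, with zeros for the faulty seats. This list is fixed before the point is drawn.

Imagine running the decoder on $y$. It makes $k^{O(1)}$ equality tests, and it is unlikely that two different rows compared in this run have the same fold. So the decoder takes the same branches on the fold of $y$ as on $y$, and it reports the same mismatching positions.

If the supervisor accepts, the encoding that it found differs from the fold of $y$ in at most $\varepsilon k$ sound seats and at most $\varepsilon k$ faulty seats. The decoder therefore finds this encoding on the fold of $y$. Consequently it succeeds on $y$ and returns some $x$ whose shares differ from those of at most $\varepsilon k$ sound seats. Uniqueness follows from Lemma 1(a). For an honest dealer, only faulty seats give wrong answers.

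To learn $\tilde x(z)$, the supervisor collects the folds at $z''$. At most $2\varepsilon k$ are wrong, so decoding yields the folded message.

A reader collects all shares, then draws a random point, folds the shares and decodes. It is unlikely that a wrong share has the correct fold, so the mismatching positions are exactly the wrong shares. The reader discards them and applies Lemma 1(a). This takes $O(L)+k^{O(1)}=O(L)$ steps. ∎

## 3 Checking an Arbitrary Task

We now show how the supervisor checks that deposited outputs are the result of running a task on deposited inputs. We first express the execution by equations and then describe the protocol.

### 3.1 Traces

A *field machine* has $O(1)$ registers and memory cells $0,\dots,N-1$, all holding elements of $\mathbb F$. It can assign constants, add, subtract, multiply, branch on zero, load and store. Its *state* consists of the registers and the program counter.

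We write each word of a task as $O(1)$ digits, each digit being a field element, and we pad every message with zeros to a power-of-two length. A block of length $L$ is *aligned* if it starts at a multiple of $L$.

**Lemma 3.** *There are a fixed program for the field machine, states $\sigma_{\rm start}$ and $\sigma_{\rm end}$, and a power of two $N=O(T)$ with the following property. For a task $v$, let $\mathit{in}\in\mathbb F^N$ consist of a header and the incoming messages, and let $\mathit{out}\in\mathbb F^N$ consist of the outgoing messages, in aligned blocks with zeros elsewhere. Started in $\sigma_{\rm start}$ with memory $\mathit{in}$, the machine is in $\sigma_{\rm end}$ with memory $\mathit{out}$ after $N$ steps. The supervisor can compute the header and the layout in $(\deg v+1)\lambda^{O(1)}$ steps.*

*Proof.* The header contains the program text, the parameters and the positions of the messages. Placing blocks in order of decreasing length aligns them.

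Use digits in base $B$, a power of two near $T^{\zeta}$ for a small constant $\zeta>0$. The machine first tabulates division with remainder, comparison, shifts and the bitwise operations for operands below $B^2$. Counting suffices to fill these tables in $B^{O(1)}\le T$ steps.

Every word instruction now takes $O(1)$ steps by the schoolbook algorithms [Knu97, Section 4.3.1], and an address is assembled from its digits with $O(1)$ field operations. So the machine can interpret the task in $O(T)$ steps and cells. Finally it moves the outputs into place, clears all other cells it has used, resets its registers and idles. ∎

We may assume that every step accesses one cell. In state $\sigma$, the machine determines an address $a$, reads a value $u$, writes a value $u'$ and enters a state $\sigma'$.

This relation is described by $O(1)$ polynomial *step equations* of constant degree, with $O(1)$ auxiliary variables. Represent the program counter by one indicator for each instruction, and sum the effects of the instructions weighted by these indicators. For a branch on $x$, the equations $e=1-xy$ and $ex=0$ force $e$ to indicate whether $x=0$. For a valid state $\sigma$, the step equations determine $a$. Together with $u$, they determine $u'$ and $\sigma'$.

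Every cell initially has *stamp* 0, and step $i\in\{0,\dots,N-1\}$ gives the accessed cell stamp $i+1$. The *trace* is a table with $N$ rows and $O(1)$ columns. Row $i$ contains:

- the values $\sigma_i,a_i,u_i,u_i',\sigma_i'$ and the auxiliary variables of step $i$;
- the stamp $t_i$ found by step $i$, and the final stamp $s_i$ of cell $i$;
- the number $\mu_i$ of steps $j$ with $j-t_j=i$.

Write $[\tau]$ for a formal symbol attached to the tuple $\tau$. The trace can be computed in $O(N)$ steps, and it satisfies the following identities of formal $\mathbb F$-linear combinations:

$$[0,\sigma_{\rm start}]+\sum_i[i+1,\sigma_i']=\sum_i[i,\sigma_i]+[N,\sigma_{\rm end}],\tag{1}$$

$$\sum_i[i,\mathit{in}_i,0]+\sum_i[a_i,u_i',i+1]=\sum_i[a_i,u_i,t_i]+\sum_i[i,\mathit{out}_i,s_i],\tag{2}$$

$$\sum_i[i-t_i]=\sum_i\mu_i[i].\tag{3}$$

**Lemma 4.** *Let $\mathit{in}$ be as in Lemma 3. If any table over $\mathbb F$ and any vector $\mathit{out}$ satisfy all step equations and (1)–(3), then $\mathit{out}$ is the correct final memory.*

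*Proof.* Since $p>2N$, identities (1) and (2) are equalities of multisets. By (1), $\sigma_0=\sigma_{\rm start}$ and $\sigma_{i+1}=\sigma_i'$.

By (2), each $t_i$ lies in $\{0,\dots,N\}$. By (3), $i-t_i$ is congruent modulo $p$ to a number in $\{0,\dots,N-1\}$. Hence $t_i\le i$.

The triples on the left of (2) are pairwise distinct, so each is used exactly once on the right. Suppose that the rows before $i$ describe the true steps and stamps. Then $\sigma_i$ and $a_i$ are correct. Because $t_i\le i$, the triple $(a_i,u_i,t_i)$ is the initial triple of cell $a_i$ or was written by an earlier row. Earlier rows have used all such triples except the latest. So $u_i$ and $t_i$ are correct, and the step equations make $u_i'$ and $\sigma_i'$ correct.

By induction, all rows describe the true steps. The triples left unused are the final contents of the cells, and by (2) they equal the triples $(i,\mathit{out}_i,s_i)$. ∎

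### 3.2 Attempts

Prefix every tuple with the number of its identity, and pad the tuples to a common length. Then (1)–(3) become the single identity

$$\sum_{i}\sum_{j=1}^{8}c_{ij}[\tau_{ij}]=[\tau_{\rm end}]-[\tau_{\rm start}].\tag{4}$$

Here $c_{ij}$ and the coordinates of $\tau_{ij}$ are fixed affine functions of row $i$, $\mathit{in}_i$, $\mathit{out}_i$ and $i$.

We use the sumcheck protocol in the following form [LFKN92, Tha13]. Let $Q$ be a polynomial of constant degree in $q=O(1)$ variables, and let $y_1,\dots,y_q\in\mathbb F^N$. A verifier can check a claimed value of $\sum_iQ(y_{1,i},\dots,y_{q,i})$ with $\log N$ exchanges of $O(1)$ field elements, followed by one evaluation of each $\tilde y_j$. All its coins are public. A true claim is accepted if the prover is honest, and the honest prover is deterministic and takes $O(N)$ steps. A false claim is accepted with probability $O((\log N)/p)$.

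Suppose that the incoming messages of task $v$ have been deposited. An *attempt* at $v$ involves an *executor* and a committee.

1. The executor receives the header, reads the incoming messages and runs the field machine. It deposits every outgoing message and every column of the trace with the committee.

2. The supervisor draws $\alpha,\gamma\in\mathbb F$, which define $\varphi(\tau)=\gamma-\sum_l\alpha^l\tau_l$. The executor deposits the eight columns $g_{ij}=c_{ij}/\varphi(\tau_{ij})$.

3. Let $P_1(i),P_2(i),\dots$ be the expressions that must vanish in row $i$. These come from the step equations and from the eight equations $g_{ij}\varphi(\tau_{ij})=c_{ij}$. The supervisor draws $\theta\in\mathbb F$ and $\xi\in\mathbb F^{\log N}$. With the executor as prover, it runs the sumcheck protocol on the claim
$$\sum_i\Bigl(\mathrm{eq}(\xi,i)\sum_{l\ge1}\theta^lP_l(i)+\sum_jg_{ij}\Bigr)=\frac1{\varphi(\tau_{\rm end})}-\frac1{\varphi(\tau_{\rm start})}.\tag{5}$$

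4. The supervisor accepts if all deposits and the sumcheck protocol were accepted.

The supervisor obtains the final evaluations as follows. For deposited columns it uses Lemma 2. The vectors $(i)_i$ and $(\mathrm{eq}(\xi,i))_i$ have extensions that can be evaluated in $O(\log N)$ steps.

For $\mathit{in}$ and $\mathit{out}$, an aligned block $x$ with address prefix $\pi$ contributes $\mathrm{eq}(z^{\rm high},\pi)\,\tilde x(z^{\rm low})$, where $z^{\rm high}$ consists of the first $|\pi|$ coordinates of $z$. The supervisor evaluates the header itself and asks the responsible committees for the messages. This is what ties the proof to the outputs of the preceding tasks.

**Lemma 5.** *Suppose that the incoming deposits have the correct values. Then an attempt with an honest executor is accepted, and in every accepted attempt the outgoing deposits have the correct values. An attempt costs the honest workers $O(T)$ steps and the supervisor $(\deg v+1)\lambda^{O(1)}$ steps. A committee member spends $O(L/k)$ steps on each vector of length $L$ that it holds for the attempt.*

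*Proof.* All tuples are fixed before $\gamma$ is drawn, so a vanishing denominator is unlikely. For an honest executor, every $P_l(i)$ is zero, and (4) implies (5).

Now suppose that the deposits are accepted but $\mathit{out}$ is wrong. By Lemma 2, the table and $\mathit{out}$ are fixed before step 2, and the columns $g$ are fixed before step 3. By Lemma 4, a step equation or identity (4) fails.

Suppose that (4) fails. It involves $O(N)$ tuples. With probability $1-O(N^2/p)$, distinct tuples have distinct values $\sum_l\alpha^l\tau_l$. In that case, replacing each $[\tau]$ by $1/\varphi(\tau)$ turns the difference of the two sides of (4) into a rational function of $\gamma$ that has a pole. This function is nonzero and has $O(N)$ zeros, and it is unlikely that $\gamma$ is one of them.

In either case, therefore, some $P_l(i)$ is nonzero or $\sum_{i,j}g_{ij}$ differs from the right side of (5). The difference of the two sides of (5) is then a nonzero polynomial in $(\theta,\xi)$ of degree $O(\log N)$. It is unlikely that it vanishes at the chosen point, and it is unlikely that the sumcheck protocol accepts the resulting false claim.

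As for the costs, $O(\deg v+1)$ vectors of total length $O(T)$ are involved, and each undergoes $O(1)$ operations of Lemma 2. The $8N$ divisions take $O(N)$ multiplications and a single inversion, by using prefix products. ∎

## 4 The Case of an Honest Majority

The goal of this section is the following theorem.

**Theorem 1.** *Let $\beta<1/2$ be a constant. For any task graph as in Section 1.1 and any omniscient, computationally unbounded adversary, w.h.p., the target obtains the correct solution within the ideal work bounds and in*
$$O\bigl(D\,\log^*(d+(\log n)/D)\bigr)$$
*rounds.*

We start with the seats. Choose $r$ so that $r$ sampled workers lack a strict honest majority with probability at most $\varepsilon/2$. Call a seat sound if it has such a majority. By a Chernoff bound, a committee has more than $\varepsilon k$ faulty seats with probability at most $e^{-\varepsilon k/6}$. So w.h.p. this happens to none of our committees.

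An adversarial dealer may give different shares to the members of a seat. Following [FH06], we use this hand-over in each seat:

1. The dealer sends the share to all members. The supervisor draws a point and collects their folds. If some fold is reported by more than $r/2$ members, let $M$ be the set of these members. Otherwise, all members set their share to zero and the hand-over ends.

2. Each member outside $M$ is given a distinct partner in $M$ and replaces its share by the one that the partner sends.

3. The supervisor draws a new point and collects the folds again. If no fold is reported by more than $r/2$ members of $M$, all members set their share to zero. Otherwise, every member outside $M$ that reports a different fold is dismissed for this vector, together with its partner.

Requests are answered by all remaining members, and the recipient takes the majority of each word.

**Lemma 6.** *These seats satisfy (C1)–(C3).*

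*Proof.* Consider a sound seat. It is unlikely that two different shares of honest members have the same fold at a fresh point. If the shares are set to zero, all honest members agree.

Otherwise, $M$ contains an honest member, and all honest members of $M$ hold the same share $y$. The fold selected in step 3 is reported by an honest member of $M$, so it is the fold of $y$. Hence all remaining honest members hold $y$. An honest member with an honest partner is not dismissed, so every dismissed pair contains an adversarial worker. The honest members thus keep their majority.

If the dealer is honest, all honest members belong to $M$, and the shares are never set to zero. The costs follow because $r$ is constant. ∎

Next, we describe the schedule. The source encodes its messages during preprocessing and deposits each with a fresh committee.

Once all predecessors of a task have an accepted attempt, the task goes through *phases* until one of its own attempts is accepted. Phase $j$ runs $a_j$ attempts in parallel, each with one fresh worker as executor and a fresh committee, where
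$$a_1=8,\qquad a_{j+1}=\min\{b,\,2^{a_j/2}\}.$$
The supervisor gives up if the phase with $b$ attempts fails. The target reads each of its messages once, from an accepted attempt.

By Lemma 5 and induction along $G$, all accepted values are correct. A committee holds outputs of total length $O(T)$, and each is used by at most $b$ attempts at a time. Its members therefore spend $O(bT/k)=O(T)$ steps on a phase, and a phase takes $O(1)$ rounds.

Every executor is honest with conditional probability at least $1/2$. We can thus couple the possible attempts with independent fair coins so that an executor is honest whenever its coin shows heads. Let $X_v$ be the first phase of $v$ containing a head, or the last phase if there is none. The variables $X_v$ are independent, and $v$ uses at most $X_v$ phases. The probability of giving up is at most $n2^{-b}$.

**Lemma 7.** *The ideal work bounds hold, w.h.p.*

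*Proof.* Let $Y_v=\sum_{j\le X_v}a_j$. Then $Y_v\le3b$, and
$$\mathbb E[Y_v]\le8+\sum_ja_{j+1}2^{-a_j}\le8+\sum_j2^{-a_j/2}\le9.$$
By Hoeffding's inequality, $\sum_vY_v\le10n$ except with probability $e^{-2n/(9b^2)}$. Lemma 5 now gives $O(nT)$ work for the honest workers. Since $Y_v\le3b$, it also gives the bound for the supervisor. The source deposits each message once, and the target reads each message once. ∎

**Lemma 8.** *The number of rounds is $O(D\log^*(d+(\log n)/D))$, w.h.p.*

*Proof.* Let $A=\log(8d)+(c+2)(\log n)/D$, and let $J$ be the first phase with $a_J\ge\min\{A,b\}$. Since $a_{j+2}\ge2^{a_j}$ until the cap is reached, $J=O(\log^*A)$.

Put $Z_v=\max\{0,X_v-J\}$. If $a_J=b$, then $Z_v=0$. Otherwise, $Z_v\ge s\ge 1$ requires $s$ phases with at least $A$ coins each and no head. In both cases $\Pr[Z_v\ge s]\le2^{-As}$.

Fix a directed path. If its $Z_v$ sum to at least $D$, there are integers $0\le s_v\le Z_v$ that sum to exactly $D$. There are at most $4^D$ such choices, and each applies with probability at most $2^{-AD}$. The graph has at most $n(2d)^D$ paths. So the probability that some path has $\sum Z_v\ge D$ is at most
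$$n(8d)^D2^{-AD}=n^{-c-1}.$$
Otherwise, every path needs at most $D(J+1)$ phases, and the runtime is proportional to the largest number of phases along a path. ∎

Lemmas 5 to 8 together prove Theorem 1.

## 5 The Case of an Adversarial Majority

We first show that Theorem 1 is unlikely to extend beyond $1/2$. We then show that hashing removes this barrier.

### 5.1 Unbounded adversaries

**Theorem 2.** *Let $\beta\ge1/2$. Suppose that some protocol, for all task graphs of Section 1.1 with sufficiently many tasks and against every omniscient, computationally unbounded adversary, achieves the following with probability at least $2/3$: the target obtains the correct solution, and the reliable parties take at most $(|V|+|E|+|I|+|S|)\lambda^{O(1)}$ steps in total. Then $\mathrm{PSPACE}=\mathrm{EXP}$, and every language in $\mathrm P$ can be decided in space $O(m^3)$ on inputs of length $m$.*

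*Proof.* Let a language be decidable in time $T$, where $T$ is a sufficiently large polynomial in $m$ or $T=2^{m^{O(1)}}$. Take a path of $m$ tasks in which the first decides the language and the others forward the answer. Stop the reliable parties after $K=m\lambda^{O(1)}$ steps, the bound in the hypothesis.

For an input $x$, consider a game between two players, Yes and No. The programs of the reliable parties are run on $x$, and all their coins and messages are public. Each sampled worker is given to one of the players by a fair coin. Whenever a reliable party asks a worker for a word, the owner of that worker chooses the word. Yes wins if the target outputs "yes".

This is a finite game of perfect information with chance moves. Let its *value* be the probability that Yes wins under optimal play.

Suppose that $x$ is in the language and that No plays optimally. Let Yes simulate the honest protocol for its own workers, pretending that the workers of No send them nothing. This is a legal execution of the protocol. Indeed, each worker is adversarial with probability $1/2\le\beta$, and an omniscient, unbounded adversary can compute the moves of No. So Yes wins with probability at least $2/3$, and the value is at least $2/3$.

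If $x$ is not in the language, the same argument with the players exchanged shows that the value is at most $1/3$.

A play is described by $O(K\lambda)$ bits, and all values in the game tree are dyadic rationals with $O(K\lambda)$ bits. The workers need not be simulated to evaluate this tree. A depth-first search therefore computes the value in space $O(K^2\lambda^2)$. This is $O(m^3)$ for polynomial $T$, and it is polynomial in $m$ for exponential $T$. ∎

### 5.2 Adversaries that cannot find collisions

Let $h$ map $2\kappa$ words to $\kappa$ words in $O(\kappa)$ steps, where $\kappa=\lambda^{O(1)}$. Linear-time hashing is also implicit in the matrix multiplication of [ASW25], and candidates are given in [AHI+17]. The constant $c_0$ may now depend on the exponent of $\kappa$.

The *digest* of a string is the root of its Merkle tree, with leaves of $\kappa$ words. It is computed in linear time. To *open* a position is to present its leaf and the authentication path. An execution *yields a collision* if two different inputs with the same value under $h$ occur in the computations of the reliable parties and the honest workers.

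**Theorem 3.** *Let $\beta<1$ be a constant. For any task graph as in Section 1.1 and any omniscient adversary, w.h.p., either the execution yields a collision of $h$, or the target obtains the correct solution within the ideal work bounds and in $O(D\log\log n)$ rounds.*

From now on we assume that no collision occurs and, without loss of generality, that $\beta\ge1/2$. We need a version of refereed delegation [CRR13, KPST19] in which an honest worker spends only linear time.

**Lemma 9.** *Let a deterministic program compute a word in time and space at most $t=O(T)$. Suppose that honest workers know its input and that the supervisor can look up any word of the input. If two workers claim different results, the supervisor can dismiss one of them, never an honest one. This takes at most one lookup, $O(\log t)$ exchanges and $\lambda^{O(1)}$ steps of the supervisor. An honest worker takes $O(t)+\lambda^{O(1)}$ steps.*

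*Proof.* Pad the run to exactly $t$ steps. Its *log* records, for each step, the accessed address, the word left there and the new state. We arrange that each entry lies within one leaf. A worker that fails any of the checks below is dismissed.

Both workers announce the digest of their log and open the last entry, which must show their claim. The digests therefore differ. The supervisor descends the two trees. At each node it asks for both children, checks their hash, and moves to the leftmost child on which the workers disagree. At the leaf it finds the first entry $i$ on which they disagree. All earlier entries are authenticated by values on which both workers agree.

The supervisor has entry $i-1$ opened, or uses the initial state if $i$ is the first entry. This determines the address accessed in step $i$. Each worker then opens the last earlier entry with this address, or declares that there is none. The supervisor takes the content of the cell from the later of these entries. If neither worker names one, it looks up the initial content. It computes entry $i$ and dismisses a worker whose entry differs from it.

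If one worker is honest, every valid opening before $i$ shows a true entry, and the honest worker names the true last access. So the computed entry is correct, and the honest worker is not dismissed. ∎

#### Handling malicious activity

A *team* consists of $r$ fresh workers. It is *good* if at least one of them is honest, and *bad* otherwise. A team is bad with probability at most $\eta=\beta^r$. Since $r\beta^r\to0$, we can choose the constant $r$ so that
$$\eta\le\varepsilon/4\qquad\text{and}\qquad2\eta+4r\eta/\varepsilon\le1/12.$$

Both executors and seats are now teams. When a team has to send a message to the supervisor, all its members send it. While two of them disagree, the supervisor applies Lemma 9 to a word on which they differ. A dismissal lasts for the attempt in the case of an executor, and for the request in the case of a seat. So there are at most $r-1$ disputes per attempt or request.

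The messages of an executor are computed by a deterministic $O(T)$-step program from $\mathit{in}$ and the public challenges. The supervisor looks up a word of an incoming message by evaluating its deposit at a Boolean point.

In a hand-over, the executor first announces the digests of all $k$ shares. Each of its members then sends share $j$ to all members of seat $j$. A member keeps a string with the announced digest. If it received none, it *complains*.

A seat is sound if it is good and all its honest members hold the share. To look up a word of the share, the supervisor asks all members of the seat for an opening. A reader obtains the digests from the supervisor and the strings from all members, and it keeps one that matches. Thus (C2) and (C3) hold by Lemma 9.

It remains to ensure (C1). For this we use three rules:

- A committee serves $b$ attempts, and it is then replaced for the purpose of new deposits.
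- A member may complain in at most $2\eta b$ of these attempts. Further complaints are not counted.
- An attempt is cancelled as soon as more than $\varepsilon k/2$ seats have a counted complaint in it.

The source deposits each of its messages with a separate committee, using digests computed during preprocessing. All good seats are sound for such a deposit, and complaints about it are ignored.

#### Scheduling

The *level* of a task is the largest number of tasks on a path ending in it. The levels are processed one after another. Each is divided into *batches* of at most $b$ tasks, which run in parallel through synchronous phases.

A batch has a multiplicity $\rho$, which is initially 1. In a phase, it makes $\rho$ attempts at each of its unfinished tasks. The phase is *productive* for the batch if at least half of these tasks finish. Otherwise, $\rho$ is doubled.

All attempts are numbered consecutively, ordered by phase and then by batch. Attempts $(j-1)b+1,\dots,jb$ use committee $j$, and every attempt has a fresh executor team. The supervisor gives up after $n^2$ attempts.

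#### Analysis

By Chernoff bounds, a committee has more than $\varepsilon k/2$ bad seats with probability at most $e^{-\varepsilon k/12}$. More than $2\eta b$ of its attempts have a bad executor with probability at most $e^{-\eta b/3}$. For large $C$, w.h.p., neither happens to any committee. We assume this in the next two lemmas.

**Lemma 10.** *Every accepted attempt is correct, and at most $b/12$ of the attempts of any committee fail.*

*Proof.* We use induction over the levels. Suppose that the incoming deposits of the current level are correct.

The honest members of a good executor read the correct inputs, and by Lemma 9 they are never dismissed. The team therefore sends exactly the messages of an honest executor, including the correct digests. Moreover, every seat member receives the correct share from an honest member of the team.

Consequently, an honest seat member complains only in attempts with a bad executor. There are at most $2\eta b$ of these, so all its complaints are counted. In an attempt that is not cancelled, every faulty seat is thus bad or has a counted complaint. This gives at most $\varepsilon k$ faulty seats, and (C1) holds.

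By Lemma 5, accepted attempts are correct, and an attempt with a good executor is accepted unless it is cancelled. This completes the induction.

A committee has $rk$ members, so at most $2\eta b\,rk$ pairs of a member and an attempt have a counted complaint. A cancelled attempt accounts for more than $\varepsilon k/2$ of these pairs. Hence at most $4r\eta b/\varepsilon$ attempts are cancelled, and at most $(2\eta+4r\eta/\varepsilon)b\le b/12$ fail. ∎

**Lemma 11.** *A level takes $O(\log b)$ phases, a batch makes at most $2b$ attempts per phase, and there are at most $4n+b$ attempts in total.*

*Proof.* Suppose that a batch makes $a$ attempts in a phase and that $f$ of them fail. The attempts have consecutive numbers, so they use at most $a/b+2$ committees. By Lemma 10, $f\le(a+2b)/12$.

An unproductive phase has $f>a/2$, which is possible only if $a<b$. The number of attempts at least halves after a productive phase, and it at most doubles after an unproductive one. Hence $a\le2b$ throughout.

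It follows that $\rho\le2b$, so the batch has $O(\log b)$ unproductive phases. It also has $O(\log b)$ productive phases, since each of them at least halves the number of unfinished tasks.

In both cases, the number $a'$ of attempts in the next phase satisfies $a'\le a/2+3f$. Let $R$ be the number of attempts scheduled up to any point, and let $F$ be the number of failures so far. The first phases of all batches contribute at most $n$ attempts, so summation gives $R\le n+R/2+3F$. By Lemma 10, $F\le(R+b)/12$. Therefore $R\le4n+b$. In particular, the supervisor never gives up. ∎

The disputes increase the cost of an attempt by a constant factor for the workers and by $\lambda^{O(1)}$ for the supervisor. By Lemma 11, the honest workers thus perform $O(nT)$ work. Each task has $O(b\log b)$ attempts, which gives the bound for the supervisor. The source and the target handle each of their messages once.

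Finally, a committee holds vectors of total length $O(bT)$, and each is used by at most $2b$ attempts in a phase. Each member therefore spends $O(b^2T/k)=O(T)$ steps per phase. An attempt has $O(1)$ stages of deposits, evaluations and disputes besides the sumcheck protocol, and the seats act in parallel. So it needs $O(\log T)$ consecutive exchanges, and a phase takes $O(1)$ rounds. The $D$ levels take $O(D\log b)=O(D\log\log n)$ rounds in total.

This proves Theorem 3.

## 6 Conclusion

We have shown that supervised computing needs no problem-specific verification. For word-RAM tasks with a common cost bound, the ideal work bounds can be met unconditionally for every constant $\beta<1/2$. With linear-time collision-resistant hashing, they can be met for every constant $\beta<1$. Unless $\mathrm{PSPACE}=\mathrm{EXP}$, the first statement cannot be extended to $\beta=1/2$.

Our protocols ship the trace of each task to a committee. It remains open whether the traffic can also be kept proportional to the messages of the task graph without cryptography. We also do not know whether constant overhead is possible for an adversarial majority that is computationally unbounded but cannot see private messages, a case that Theorem 2 does not cover.
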